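\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eo}[1]{\mathbf{E_{0_{#1}}}}
\newcommand{\Es}[1]{\mathbf{E_{#1}}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Semimonotone matrices of exact order $k$]{On determinants and inverses of semimonotone matrices of exact order $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
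Chauhan and Dubey proved that a semimonotone $\Z$-matrix of exact order $2$ has negative determinant and that its inverse has positive diagonal. In this paper, we remove the $\Z$-matrix hypothesis and show that the inverse is always a $\Z$-matrix, as they conjectured. We then show that all $n\times n$ semimonotone matrices of exact order $k$, $1\le k<n$, have negative determinant if and only if $n\ge 2k-1$. In this range, for $k\ge2$, the inverse has positive diagonal and at most $k-2$ nonnegative off-diagonal entries in each row and column. This bound is also best possible.
\end{abstract}

\maketitle

\section{Introduction}

A real square matrix is semimonotone if none of its principal submatrices maps a positive vector to a negative vector. These matrices form one of the basic classes of linear complementarity theory, and they include the nonnegative, the copositive and the $\mathbf{P_0}$-matrices (see \cite{CPS,TW}). The minimal matrices outside the class, called almost semimonotone, were studied by Tsatsomeros and Wendler \cite{TW,W}, who showed that they have nonpositive inverses.

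Chauhan and Dubey \cite{CD} introduced semimonotone matrices of exact order $k$. In such an $n\times n$ matrix, a principal submatrix is semimonotone precisely when its order is at most $n-k$. Their main result for general $n$ \cite[Theorem~3.9]{CD} concerns a $\Z$-matrix $A$ of exact order $2$. It says that the principal minors of orders $n-1$ and $n$ are negative, that the others are nonnegative, and that $A^{-1}$ has positive diagonal. They conjectured that every semimonotone matrix of exact order $2$ has negative determinant and is an inverse $\Z$-matrix \cite[Conjecture~3.12]{CD}. They proved this for $n=3$ and asked whether it holds for every exact order $k<n$ \cite[Remark~4.1]{CD}.

The closest earlier results assume a sign pattern, symmetry, or prescribed signs of minors. A $\Z$-matrix of exact order $2$ is an $F_0$-matrix, and a nonsingular $F_0$-matrix is known to have negative determinant and a $\Z$-matrix as its inverse (see \cite{J,Sm} and \cite[Theorem~2.5]{MS}). More generally, a $\Z$-matrix of exact order $k$ lies in the class $L_{n-k}$ of Fiedler and Markham \cite{FM}. The work of Friedland and Nabben \cite{FN,N} on the second real eigenvalue controls the sign of the determinant and the number of negative eigenvalues in $L_s$ when $s\ge\lfloor n/2\rfloor$. Symmetric semimonotone matrices of exact order $2$ are the copositive matrices of exact order $2$, which were treated by V\"aliaho \cite{V}. Mohan, Parthasarathy and Sridhar \cite{MPS} and Sridhar \cite{Sr} studied $\mathbf{P}$- and $\mathbf{N}$-matrices of exact order $k$, for which the signs of all principal minors are part of the definition. We borrow from these two papers the idea of studying exact order matrices through solution counts and the degree of the linear complementarity problem.

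We make none of these additional assumptions. We first prove the conjecture of Chauhan and Dubey for all $n$. We then use it to prove our main result, Theorem~\ref{thm:main}: in a semimonotone matrix of exact order $k$, the principal minors of order $r$ are negative for $n-k<r\le 2(n-k)+1$ and nonnegative for $n-2k<r\le n-k$. In particular, the determinant is negative whenever $n\ge 2k-1$. If also $k\ge2$, then the inverse has positive diagonal and at most $k-2$ nonnegative off-diagonal entries in each row and column. Finally, we construct matrices showing that the determinant can have any sign whenever $k<n\le 2k-2$, and that the bound $k-2$ is always attained. This answers the question of \cite{CD} for every pair $(n,k)$.

Section~\ref{sec:prelim} fixes the notation and collects the known results that we use. Section~\ref{sec:two} treats exact order $2$. Section~\ref{sec:k} contains the main theorem and the constructions.

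\section{Preliminaries}\label{sec:prelim}

All matrices are real, and inequalities between vectors or matrices are entrywise. We write $[n]=\{1,\dots,n\}$. The all-ones vector, the $j$th unit vector and the all-ones matrix are $e$, $e_j$ and $J$. The submatrix of $A$ with rows in $\alpha$ and columns in $\beta$ is $A_{\alpha\beta}$. The principal submatrices obtained by deleting the index $i$, or the indices $i$ and $j$, are $A_{(i)}$ and $A_{(i,j)}$. The empty matrix has determinant $1$. We call a matrix \emph{generic} if none of its minors vanishes.

\smallskip
$\Z$- and $\mathbf{P_0}$-matrices: A \emph{$\Z$-matrix} is a square matrix with no positive off-diagonal entry. A \emph{$\mathbf{P_0}$-matrix} is one with no negative principal minor.

\smallskip
Semimonotone matrices: A square matrix $A$ is \emph{semimonotone} (resp., \emph{strictly semimonotone}) if there is no pair consisting of a nonempty set $\alpha$ and a vector $x>0$ with $A_{\alpha\alpha}x<0$ (resp., $A_{\alpha\alpha}x\le0$). It is \emph{almost semimonotone} if it is not semimonotone but all its proper principal submatrices are.

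\begin{definition}[\cite{CD}]
Let $1\le k<n$. A matrix $A\in\R^{n\times n}$ is \emph{(strictly) semimonotone of exact order $k$} if its (strictly) semimonotone principal submatrices are exactly those of order at most $n-k$. We then write $A\in\Eo{k}$ (resp., $A\in\Es{k}$).
\end{definition}

Throughout the paper, $1\le k<n$ and
\[
m=n-k.
\]
If $A\in\Eo{k}$, then each principal submatrix of order $r>m$ is semimonotone of exact order $r-m$. In particular, those of order $m+1$ are almost semimonotone.

\smallskip
A \emph{solution} of the linear complementarity problem LCP$(q,A)$ is a vector $z\ge0$ such that $w=q+Az\ge0$ and $z^Tw=0$. We call $q$ \emph{nondegenerate} if $z+w>0$ for every solution $z$.

We need the following known results.

\begin{theorem}\label{thm:known}
Let $A$ be a square matrix.
\begin{itemize}
\item[(a)] \cite[Section~3.9]{CPS} $A$ is (strictly) semimonotone if and only if $A^T$ is.
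\item[(b)] \cite[Section~3.9]{CPS} $A$ is strictly semimonotone if and only if, for each nonempty $\alpha$, there is $x>0$ with $A_{\alpha\alpha}x>0$.
\item[(c)] \cite[Corollary~5.4]{TW} If $A$ is almost semimonotone, then $A$ is nonsingular and $A^{-1}\le0$.
\item[(d)] \cite[Theorem~7]{Chu} A semimonotone $\Z$-matrix is a $\mathbf{P_0}$-matrix.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite[Section~6.1]{CPS}}]\label{thm:degree}
Suppose that all principal minors of $A$ are nonzero. Then the integer
\[
\deg A=\sum_{z}\sgn\det A_{\supp z,\,\supp z},
\]
where $z$ runs over the solutions of LCP$(q,A)$, is the same for all nondegenerate $q$.
\end{theorem}

Two observations will help us to compute the degree. First,
\begin{equation}\label{eq:degzero}
\deg A=0\quad\text{if } A^Tu<0 \text{ for some } u>0 .
\end{equation}
Indeed, $u^T(-e+Az)<0$ for all $z\ge0$, so LCP$(-e,A)$ has no solution. Second, if $q>0$ and a solution $z$ has support $\alpha\ne\emptyset$, then $A_{\alpha\alpha}z_\alpha=-q_\alpha<0$, so $A_{\alpha\alpha}$ is not semimonotone.

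We also use Jacobi's identity for the minors of the adjugate and the inverse, together with the block inversion formulas. In particular, if $C=A^{-1}$, $c_{jj}\ne0$ and $\alpha=[n]\setminus\{j\}$, then $A_{\alpha\alpha}$ is nonsingular and
\begin{equation}\label{eq:block}
A_{\alpha\alpha}^{-1}=C_{\alpha\alpha}-\frac{C_{\alpha j}C_{j\alpha}}{c_{jj}},
\qquad
A_{\alpha\alpha}^{-1}A_{\alpha j}=-\frac{C_{\alpha j}}{c_{jj}} .
\end{equation}

The next lemma lets us pass to generic matrices.

\begin{lemma}\label{lem:open}
The set $\Eo{k}\cap\Es{k}$ is open in $\R^{n\times n}$. For all small $\varepsilon>0$, it contains $A+\varepsilon I$ if $A\in\Eo{k}$, and it contains $A-\varepsilon I$ if $A\in\Es{k}$. Consequently, every $\Eo{k}$-matrix is a limit of generic $\Eo{k}$-matrices.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:known}(b), $A\in\Eo{k}\cap\Es{k}$ if and only if, for each $\alpha$ with $1\le|\alpha|\le m+1$, there is $x>0$ such that
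\begin{equation}\label{eq:open}
A_{\alpha\alpha}x>0\ \text{ if }|\alpha|\le m,
\qquad
A_{\alpha\alpha}x<0\ \text{ if }|\alpha|=m+1 .
\end{equation}
Both conditions are open. An $\Eo{k}$-matrix satisfies the second, and adding $\varepsilon I$ makes its semimonotone principal submatrices strictly semimonotone. An $\Es{k}$-matrix satisfies the first, and it satisfies the second with $\le$ in place of $<$. Subtracting $\varepsilon I$ makes that inequality strict. The last assertion follows because generic matrices are dense.
\end{proof}

\section{Semimonotone Matrices of Exact Order 2}\label{sec:two}

In this section, we prove \cite[Conjecture~3.12]{CD} and describe $\Eo{2}$-matrices through their inverses.

\subsection{The Determinant and the Inverse}

We begin with exact order $1$. We claim no novelty for this case and include the proof for completeness.

\begin{lemma}\label{lem:almost}
An almost semimonotone matrix $A\in\R^{n\times n}$ has negative determinant, and its principal minors of order $n-1$ are nonnegative.
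\end{lemma}

\begin{proof}
The case $n=1$ is clear, so let $n\ge2$. Since $A$ is nonsingular, Lemma~\ref{lem:open} allows us to assume that $A$ is generic when proving $\det A<0$. The vector $u=-(A^{-1})^Te$ is positive and $A^Tu=-e$, so $\deg A=0$ by \eqref{eq:degzero}. A nonzero solution of LCP$(e,A)$ has full support, so the solutions are $0$ and $-A^{-1}e>0$. Hence $0=1+\sgn\det A$, and $\det A<0$.

For the second assertion, note that $\det A_{(i)}=(A^{-1})_{ii}\det A\ge0$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $n\ge3$ and let $A\in\R^{n\times n}$ be an $\Eo{2}$-matrix. Then the following hold:
\begin{itemize}
\item[(a)] $\det A<0$.
\item[(b)] The matrix $C=A^{-1}$ satisfies $c_{ii}>0$, $c_{ij}<0$ and $c_{ij}c_{ji}\ge c_{ii}c_{jj}$ for all $i\ne j$. In particular, $A^{-1}$ is a $\Z$-matrix.
\end{itemize}
\end{theorem}

\begin{proof}
Each $A_{(j)}$ is almost semimonotone, so $\det A_{(j)}<0$ and $A_{(j)}^{-1}\le0$. In Steps 1--3 we assume that $A$ is generic. We put $C=A^{-1}$ and $\sigma=\sgn\det A$. Then $C$ has no zero entry, and every $c_{jj}$ has sign $-\sigma$.

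\smallskip\noindent
\textbf{Step 1: a formula for the degree.}
Call $q$ \emph{regular} if $q>0$ and $y=Cq$ has no zero entry. For such $q$, the support of a solution of LCP$(q,A)$ has $0$, $n-1$ or $n$ elements. The vector $0$ is always a solution. A solution with full support equals $-y$, so it exists exactly when $y<0$.

The only candidate with support $\alpha=[n]\setminus\{j\}$ is given by $z_j=0$ and $z_\alpha=-A_{(j)}^{-1}q_\alpha>0$. For this vector $q+Az=w_je_j$. Multiplying by $C$ and reading the $j$th entry gives $y_j=c_{jj}w_j$. Thus $w_j\ne0$, and $z$ is a solution exactly when $\sigma y_j<0$. It follows that every regular $q$ is nondegenerate and that
\begin{equation}\label{eq:count}
\deg A=1-\#\{j:\sigma y_j<0\}+\sigma\chi(y),
\end{equation}
where $\chi(y)=1$ if $y<0$ and $\chi(y)=0$ otherwise.

\smallskip\noindent
\textbf{Step 2: there is $q>0$ with $Cq<0$.}
Suppose not. By \eqref{eq:count}, the number of negative entries of $Cq$ is then the same for all regular $q$.

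If row $j$ of $C$ had entries of both signs, the hyperplane $(Cq)_j=0$ would meet the open positive orthant. The $n$ hyperplanes $(Cq)_l=0$ are distinct, so some point of this intersection would lie on none of the others. Crossing the hyperplane at that point would change the number of negative entries by one, which is impossible. Hence each row of $C$ has the sign of its diagonal entry, that is, $-\sigma C>0$.

Our supposition excludes $C<0$. Therefore $\sigma=-1$ and $C>0$, and \eqref{eq:count} gives $\deg A=1-n$. On the other hand, a solution of LCP$(-e,A)$ satisfies $z=C(w+e)>0$, which forces $w=0$. So $Ce>0$ is its only solution, and $\deg A=\sigma=-1$. This contradicts $n\ge3$.

\smallskip\noindent
\textbf{Step 3: the signs in the generic case.}
The matrix $A^T$ is also a generic $\Eo{2}$-matrix, so Step~2 gives $q'>0$ with $C^Tq'<0$. Taking $u=-C^Tq'$ in \eqref{eq:degzero}, we obtain $\deg A=0$.

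If $\sigma=1$, then \eqref{eq:count}, evaluated at the vector $q$ of Step~2, reads $0=2-n$. This is false, so $\sigma=-1$. Now \eqref{eq:count} shows that $Cq$ has at most one positive entry for every regular $q$. For small $\varepsilon>0$, the vector $C(e_l+\varepsilon e)$ has the signs of column $l$ of $C$. Since $c_{ll}>0$, all other entries of that column are negative.

\smallskip\noindent
\textbf{Step 4: the general case.}
Let $A$ be any $\Eo{2}$-matrix and let $G=\adj(A)$. By Lemma~\ref{lem:open} and Step~3, we have $\det A\le0$ and $g_{ij}\ge0$ for $i\ne j$. By Lemma~\ref{lem:almost}, we have $g_{ii}<0$ and $\det A_{(i,j)}\ge0$. Jacobi's identity gives
\[
g_{ii}g_{jj}-g_{ij}g_{ji}=\det A\cdot\det A_{(i,j)}\le0 .
\]
Thus $g_{ij}g_{ji}\ge g_{ii}g_{jj}>0$, and all off-diagonal entries of $G$ are positive. In particular, $g_{11}g_{23}-g_{13}g_{21}<0$, so $G$ has rank at least $2$. The adjugate of a singular matrix has rank at most $1$. Hence $\det A<0$, and (b) follows from $C=G/\det A$.
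\end{proof}

\subsection{A Characterization}

Theorem~\ref{thm:two} has the following converse. For $n\le4$, the condition on small submatrices is vacuous.

\begin{corollary}\label{cor:char}
Let $n\ge3$. A matrix $A\in\R^{n\times n}$ is an $\Eo{2}$-matrix if and only if it satisfies \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:two} and its principal submatrices of order at most $n-4$ are semimonotone.
\end{corollary}

\begin{proof}
Only sufficiency remains to be shown. By (b) and \eqref{eq:block}, each $A_{(j)}$ has a nonpositive inverse. It maps the positive vector $-A_{(j)}^{-1}e$ to $-e$, so it is not semimonotone.

The principal minors of $C$ of order $2$ are nonpositive. Those of order $3$ are negative, since they have the form
\[
c_{ii}(c_{jj}c_{ll}-c_{jl}c_{lj})-c_{jj}c_{il}c_{li}-c_{ll}c_{ij}c_{ji}+c_{ij}c_{jl}c_{li}+c_{il}c_{lj}c_{ji}.
\]
By (a) and Jacobi's identity, the principal minors of $A$ of orders $n-2$ and $n-3$ are nonnegative. By Lemma~\ref{lem:almost}, no principal submatrix of these orders is almost semimonotone, and by hypothesis no smaller one is. Therefore all principal submatrices of order at most $n-2$ are semimonotone.
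\end{proof}

For a $\Z$-matrix in $\Eo{2}$, all principal minors of order at most $n-2$ are nonnegative. The next example shows that this part of \cite[Theorem~3.9]{CD} does need the $\Z$-matrix hypothesis. So does the uniqueness of the negative eigenvalue in \cite[Conjecture~3.11]{CD}.

\begin{example}\label{ex:six}
Let
\[
A=\begin{bmatrix}
3&1&-2&-2&-4&2\\
1&3&-2&-2&-4&2\\
-2&-2&3&1&2&-4\\
-2&-2&1&3&2&-4\\
2&2&-4&-4&0&4\\
-4&-4&2&2&4&0
\end{bmatrix}.
\]
Then
\[
A^{-1}=\frac1{20}\begin{bmatrix}
2&-8&-2&-2&-1&-4\\
-8&2&-2&-2&-1&-4\\
-2&-2&2&-8&-4&-1\\
-2&-2&-8&2&-4&-1\\
-4&-4&-1&-1&2&-2\\
-1&-1&-4&-4&-2&2
\end{bmatrix}.
\]
Put $D_t=\diag(1,1,1,1,t,t)$. In the basis
\[
e_1-e_2,\quad e_3-e_4,\quad e_1+e_2+e_3+e_4,\quad e_5+e_6,\quad e_1+e_2-e_3-e_4,\quad e_5-e_6,
\]
the matrix $D_tA$ becomes
\[
[2]\oplus[2]\oplus\begin{bmatrix}0&-2\\-4t&4t\end{bmatrix}\oplus\begin{bmatrix}8&-6\\12t&-4t\end{bmatrix}.
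\]
Thus $\det A=-1280$. The diagonal of $A$ is nonnegative. The only negative principal minor of order $2$ is the one on $\{5,6\}$, and that submatrix is nonnegative. By Lemma~\ref{lem:almost} and Corollary~\ref{cor:char}, $A$ is an $\Eo{2}$-matrix with a negative principal minor of order $n-4$.

Positive row scaling preserves $\Eo{2}$. For $t=14$, the third block has negative determinant and the fourth has eigenvalues $-20$ and $-28$. So $D_{14}A$ is an $\Eo{2}$-matrix with three negative eigenvalues.
\end{example}

\section{Semimonotone Matrices of Exact Order $k$}\label{sec:k}

We now pass to arbitrary exact order. We first prove the main theorem and then show that its conclusions on the determinant and the inverse are sharp.

\subsection{Principal Minors and the Inverse}

Applying Theorem~\ref{thm:two} to the principal submatrices of order $m+2$ produces vectors with prescribed sign patterns.

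\begin{lemma}\label{lem:test}
Let $A\in\R^{n\times n}$ be an $\Eo{k}$-matrix with $k\ge2$. Let $\beta,\gamma\subseteq[n]$ be disjoint sets with $|\beta|=k-1$ and $|\gamma|=m$. Then there are nonnegative vectors $u,v\in\R^n$ such that
\[
u_\beta=0,\qquad u_\gamma>0,\qquad v_\gamma=0,\qquad v_j>0\ \text{ for all } j\notin\gamma,
\]
and
\begin{equation}\label{eq:test}
v^Ty+u^TAy=0\qquad\text{for all } y\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
Let $i$ be the unique index outside $\beta\cup\gamma$, and put $\alpha=\gamma\cup\{i\}$. For each $j\in\beta$, the principal submatrix on $\alpha\cup\{j\}$ is an $\Eo{2}$-matrix of order $m+2\ge3$. Theorem~\ref{thm:two} and \eqref{eq:block} show that $A_{\alpha\alpha}^{-1}A_{\alpha j}>0$. As $\beta\neq\emptyset$, they also show that $A_{\alpha\alpha}^{-1}$ has negative off-diagonal entries and nonpositive diagonal entries.

Let $u_\alpha^T$ be the row of $-A_{\alpha\alpha}^{-1}$ indexed by $i$, let $u_\beta=0$, and put $v=-A^Tu$. Then $u\ge0$, $u_\gamma>0$, and \eqref{eq:test} holds. Moreover, $v_\gamma=0$, $v_i=1$, and $v_j=(A_{\alpha\alpha}^{-1}A_{\alpha j})_i>0$ for $j\in\beta$.
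\end{proof}

Since $(k-1)+m<n$, any two disjoint sets with at most $k-1$ and at most $m$ elements can be enlarged to such a pair $\beta,\gamma$. We shall therefore specify only the indices that $\beta$ and $\gamma$ must contain.

For $\Z$-matrices, it is a familiar device to split a vector into its positive and negative parts and to work with the part of smaller support (compare \cite{FN}). Lemma~\ref{lem:test} makes a similar count possible with no assumption on the signs of the entries.

\begin{theorem}\label{thm:main}
Let $1\le k<n$ and let $A\in\R^{n\times n}$ be an $\Eo{k}$-matrix. Then the following hold:
\begin{itemize}
\item[(a)] Every principal minor of order $r$, where $n-k<r\le 2(n-k)+1$, is negative. In particular, $\det A<0$ if $n\ge2k-1$.
\item[(b)] If $k\ge2$ and $n\ge2k-1$, then $A^{-1}$ has positive diagonal, and each row and each column of $A^{-1}$ has at most $k-2$ nonnegative off-diagonal entries.
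\item[(c)] Every principal minor of order $n-k$ is nonnegative. Every principal minor of order $r$, where $n-2k<r<n-k$, is positive.
\end{itemize}
\end{theorem}

\begin{proof}
(a) and (b). The inequality $n\ge2k-1$ is equivalent to $n\le2m+1$. Passing to a principal submatrix of order greater than $m$ does not change $m$. It therefore suffices to fix $m$ and to prove (b) and $\det A<0$ for $m+1\le n\le2m+1$. We use induction on $n$. The case $n=m+1$, that is, $k=1$, is Lemma~\ref{lem:almost}.

Let $m+2\le n\le 2m+1$ and fix $l\in[n]$. By induction, $\det A_{(l)}<0$. Hence there is a vector $y$ with
\[
y_l=1,\qquad Ay=\tau e_l,\qquad \tau=\frac{\det A}{\det A_{(l)}} .
\]
For this vector, \eqref{eq:test} reads $v^Ty+\tau u_l=0$.

Suppose that $y$ has at most $m$ negative entries. Apply Lemma~\ref{lem:test} with $l\in\beta$ and $\{j:y_j<0\}\subseteq\gamma$. Then $u_l=0$ and $v^Ty\ge v_l>0$, a contradiction. So $y$ has at least $m+1$ negative entries, and hence at most $n-m-1=k-1$ nonnegative entries.

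Since $k-1\le m$, we may now apply Lemma~\ref{lem:test} with $\{j:y_j\ge0\}\subseteq\gamma$. This time $v^Ty<0$, so $\tau u_l>0$ and $\tau>0$. Therefore $\det A<0$. Column $l$ of $A^{-1}$ is $y/\tau$. Its $l$th entry is positive, and at most $k-2$ of its other entries are nonnegative. The statement about rows follows by applying this to $A^T$.

\smallskip
(c). The assertion for order $m$ follows from Lemma~\ref{lem:almost}. The remaining range is empty if $k=1$, so let $k\ge2$. Let $\alpha$ be nonempty with $n-2k<|\alpha|<m$. Then at most $2k-1$ indices lie outside $\alpha$.

We first show that $A_{\alpha\alpha}$ is nonsingular. Otherwise, there is $y\ne0$ supported in $\alpha$ such that $z=Ay$ vanishes on $\alpha$. We have $z\ne0$, because $A_{\alpha\alpha}$ lies in a nonsingular principal submatrix of order $m+1$. Replacing $y$ by $-y$ if necessary, we may assume that $z$ has at least as many positive as negative entries. Then $z_j>0$ for some $j$, and $z$ has at most $k-1$ negative entries. Apply Lemma~\ref{lem:test} with $\{i:z_i<0\}\subseteq\beta$ and $\alpha\cup\{j\}\subseteq\gamma$. We get $v^Ty=0$ and $u^Tz\ge u_jz_j>0$, contrary to \eqref{eq:test}.

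It remains to show that $\det A_{\alpha\alpha}\ge0$. By Lemma~\ref{lem:open}, we may assume that $A$ is generic, so that its principal minors of order $m$ are positive. We use downward induction on $|\alpha|$. Choose $j\notin\alpha$ and put $\delta=\alpha\cup\{j\}$, so that $\det A_{\delta\delta}>0$. There is a vector $y$ supported in $\delta$, with $y_j=1$, such that $z=Ay$ satisfies
\[
z_\alpha=0,\qquad z_j=\frac{\det A_{\delta\delta}}{\det A_{\alpha\alpha}} .
\]
Suppose that $z_j<0$.

\smallskip\noindent
\textbf{Case (i):} $z$ has at most $k-1$ negative entries. Apply Lemma~\ref{lem:test} with $\{i:z_i<0\}\subseteq\beta$ and $\alpha\subseteq\gamma$. Since $j\in\beta$, we have $v^Ty=v_j>0$, while $u^Tz\ge0$.

\smallskip\noindent
\textbf{Case (ii):} $z$ has at least $k$ negative entries, and hence at most $k-1$ positive entries. Apply Lemma~\ref{lem:test} with $\{i:z_i>0\}\subseteq\beta$ and $\delta\subseteq\gamma$. Then $v^Ty=0$, while $u^Tz\le u_jz_j<0$.

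\smallskip
Both cases contradict \eqref{eq:test}. Hence $z_j>0$ and $\det A_{\alpha\alpha}>0$.
\end{proof}

The signs of the minors give information on the spectrum. The $\Z$-matrix case of the next corollary is essentially known \cite{FN,N,Sm}. We include it because, together with Theorem~\ref{thm:two}, it covers \cite[Conjecture~3.11]{CD}.

\begin{corollary}\label{cor:eig}
Let $A\in\R^{n\times n}$ be an $\Eo{k}$-matrix with $n\ge2k-1$. If $n\le2k+1$, or if $A$ is a $\Z$-matrix, then $A$ has exactly one negative eigenvalue, counted with algebraic multiplicity.
\end{corollary}

\begin{proof}
All principal minors of order greater than $m$ are negative by Theorem~\ref{thm:main}(a). The others are nonnegative. For a $\Z$-matrix this is Theorem~\ref{thm:known}(d). For $n\le2k+1$, it follows from Theorem~\ref{thm:main}(c) and the nonnegativity of the diagonal. Thus the coefficients of $\det(tI+A)$ have exactly one sign change, and Descartes' rule of signs gives the result.
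\end{proof}

In particular, an $\Eo{2}$-matrix of order at most $5$ has exactly one negative eigenvalue, so the order in Example~\ref{ex:six} is the smallest possible. We next turn to the strict classes.

\begin{corollary}
Let $A\in\R^{n\times n}$ be an $\Es{k}$-matrix. Then its principal minors of order $m+1$ are nonpositive, and those of order $r$, where $m+2\le r\le2m+1$, are negative. If $k=2$, then $\det A<0$ and $A^{-1}$ is a $\Z$-matrix.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:open}, Theorem~\ref{thm:main} applies to $A-\varepsilon I$ for all small $\varepsilon>0$. Letting $\varepsilon\to0$ proves the first assertion.

Let $m+2\le|\alpha|\le2m+1$ and $f(\varepsilon)=\det(A_{\alpha\alpha}-\varepsilon I)$. The number $-f'(\varepsilon)$ is a sum of principal minors of $A-\varepsilon I$ of order $|\alpha|-1$. So $f'(\varepsilon)>0$ for small $\varepsilon>0$, and $f(0)<f(\varepsilon)<0$. If $k=2$, then $n=m+2\le2m+1$. Hence $\det A<0$, and $A^{-1}$ is the limit of the $\Z$-matrices $(A-\varepsilon I)^{-1}$.
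\end{proof}

\subsection{Sharpness}

Our examples are built from trigonometric Cauchy matrices, of the kind that occur in the Lax matrices of Ruijsenaars--Schneider systems \cite{R}. The two-block form below was suggested by a degeneration of Frobenius's elliptic Cauchy determinant. The proofs need only the following classical partial fraction expansion.

\begin{lemma}\label{lem:pf}
Let $x_1,\dots,x_s\in\R$ be distinct modulo $\pi$, let $\xi_1,\dots,\xi_s\in\R$, and put
\[
\omega=\sum_j(\xi_j-x_j),\qquad
\varphi(\zeta)=\prod_j\frac{\sin(\zeta-\xi_j)}{\sin(\zeta-x_j)},\qquad
y_j=-\frac{\prod_l\sin(x_j-\xi_l)}{\prod_{l\ne j}\sin(x_j-x_l)} .
\]
Then $\sum_jy_j=\sin\omega$ and $\sum_jy_j\cot(\zeta-x_j)=\cos\omega-\varphi(\zeta)$.
\end{lemma}

\begin{proof}
The function $\varphi(\zeta)+\sum_jy_j\cot(\zeta-x_j)$ has period $\pi$, and it is entire because the residues cancel. As $\operatorname{Im}\zeta\to\pm\infty$, it tends uniformly to $\exp(\pm\mathrm{i}\omega)\mp\mathrm{i}\sum_jy_j$. By Liouville's theorem it is constant. Equating the two limits gives both identities.
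\end{proof}

Fix integers $m\ge1$ and $N\ge m+1$. Let
\[
h=\frac{\pi}{N},\qquad 0<\eta<h,\qquad \mu=\Bigl(m+\frac12\Bigr)\eta ,
\]
so that $0<\mu<\pi$. Define $K\in\R^{N\times N}$ and $M\in\R^{2N\times2N}$ by
\begin{equation}\label{eq:M}
K=\bigl[\cot\bigl((i-j)h+\eta\bigr)\bigr]_{i,j=1}^N,\qquad
M=\begin{bmatrix}K-(\cot\mu)J&-(\csc\mu)J\\-(\csc\mu)J&K-(\cot\mu)J\end{bmatrix}.
\end{equation}

\begin{proposition}\label{prop:M}
Every principal submatrix of $M$ of order $n>m$ belongs to $\Eo{k}\cap\Es{k}$, where $k=n-m$.
\end{proposition}

\begin{proof}
Let $S\subseteq[N]$ have $s\ge1$ elements. Apply Lemma~\ref{lem:pf} with $x_j=jh$ and $\xi_j=x_j+\eta$ for $j\in S$, and call the resulting vector $z^S$. Its entries are
\[
z^S_j=\sin\eta\prod_{l\in S\setminus\{j\}}\frac{\sin((j-l)h-\eta)}{\sin((j-l)h)} .
\]
They are positive, because each $(j-l)h$ is congruent modulo $\pi$ to a number in $[h,\pi-h]$. Since $\varphi(x_i+\eta)=0$ for $i\in S$, the lemma gives
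\[
K_{SS}z^S=\cos(s\eta)\,e,\qquad e^Tz^S=\sin(s\eta).
\]

We verify \eqref{eq:open} for $M$. If $\alpha$ is a copy of $S$ inside one of the two blocks, then
\[
M_{\alpha\alpha}z^S=\frac{\sin(\mu-s\eta)}{\sin\mu}\,e .
\]
This vector is positive for $s\le m$ and negative for $s=m+1$.

Now let $\alpha$ consist of $S$ in the first block and $T$ in the second, where $|T|=t\ge1$. For all real $a,b$,
\begin{equation}\label{eq:reduce}
M_{\alpha\alpha}\begin{bmatrix}az^S\\ bz^{T}\end{bmatrix}
=\frac1{\sin\mu}\begin{bmatrix}a'e\\ b'e\end{bmatrix},
\qquad
\begin{bmatrix}a'\\ b'\end{bmatrix}=R\begin{bmatrix}a\\ b\end{bmatrix},
\end{equation}
where $z^T$ here denotes the vector attached to the set $T$, and
\begin{equation}\label{eq:R}
R=\begin{bmatrix}\sin(\mu-s\eta)&-\sin(t\eta)\\-\sin(s\eta)&\sin(\mu-t\eta)\end{bmatrix},
\qquad
\det R=\sin\mu\,\sin\bigl(\mu-(s+t)\eta\bigr).
\end{equation}
Suppose that $s+t\le m+1$. Then $s,t\le m$, so the four sines in $R$ are positive. Also, $\det R>0$ if $s+t\le m$, and $\det R<0$ if $s+t=m+1$. Choose $a,b>0$ with $a/b$ strictly between
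\[
\frac{\sin(t\eta)}{\sin(\mu-s\eta)}\qquad\text{and}\qquad\frac{\sin(\mu-t\eta)}{\sin(s\eta)} .
\]
Then $a'$ and $b'$ both have the sign of $\det R$. This proves \eqref{eq:open}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $2\le k<n$. Then the following hold:
\begin{itemize}
\item[(a)] If $n\le2k-2$, then $\Eo{k}\cap\Es{k}$ contains $n\times n$ matrices with negative, zero and positive determinant.
\item[(b)] There is a nonsingular $n\times n$ matrix in $\Eo{k}\cap\Es{k}$ whose inverse has exactly $k-2$ positive off-diagonal entries in each row and each column.
\end{itemize}
\end{theorem}

\begin{proof}
(a). In \eqref{eq:M}, take $m=n-k$, $N=k-1$ and $\eta=\pi/(k-\frac12)$. Then $\eta<h$, and the hypothesis gives $m+1\le N$ and $n\le2N$. Let $A$ be any principal submatrix of $M$ of order $n$. By Proposition~\ref{prop:M}, $A\in\Eo{k}\cap\Es{k}$.

Since $n>N$, the index set of $A$ meets both blocks. So \eqref{eq:reduce} and \eqref{eq:R} apply with $s+t=n$. As $\mu-n\eta=-\pi$, the matrix $R$ is singular, and \eqref{eq:reduce} gives a nonzero null vector of $A$.

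In a singular value decomposition of $A$, replace the zero singular values by small nonzero numbers of suitable signs. This produces matrices arbitrarily close to $A$ with determinant of either sign. They lie in $\Eo{k}\cap\Es{k}$ by Lemma~\ref{lem:open}.

\smallskip
(b). Take $m=n-k$ and $N=n$, and choose $\eta<h$ so close to $h$ that
\[
(k-2)h<\Bigl(k-\frac32\Bigr)\eta .
\]
By Proposition~\ref{prop:M}, the matrix $A=K-(\cot\mu)J$ belongs to $\Eo{k}\cap\Es{k}$. Put $\nu=(k-\frac12)\eta\in(0,\pi)$ and fix $l\in[n]$. Apply Lemma~\ref{lem:pf} with $x_j=jh$ for $j\in[n]$, with $\xi_j=x_j+\eta$ for $j\ne l$, and with $\xi_l=x_l+\eta-\nu$. Then $\omega=n\eta-\nu=\mu$, and so
\[
(Ay)_i=\cos\mu-\varphi(x_i+\eta)-\cot\mu\,\sin\mu=-\varphi(x_i+\eta).
\]
This vanishes for $i\ne l$. Thus $Ay=-\rho e_l$, where
\[
\rho=\frac{\sin\nu}{\sin\eta}\prod_{j\ne l}\frac{\sin((l-j)h)}{\sin((l-j)h+\eta)}>0 .
\]
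Since $l$ was arbitrary, $A$ is nonsingular, and column $l$ of $A^{-1}$ is $-y/\rho$.

For $j\in[n]$, let $r\in\{0,\dots,n-1\}$ be congruent to $l-j$ modulo $n$. Comparing $y$ with the positive vector $z^{[n]}$ from the proof of Proposition~\ref{prop:M}, we find
\[
y_j=z^{[n]}_j\,\frac{\sin(rh+\eta-\nu)}{\sin(rh+\eta)} .
\]
Both $rh+\eta$ and $\nu$ lie in $(0,\pi)$. Hence $y_j$ has the sign of $rh+\eta-\nu=rh-(k-\frac32)\eta$, which is negative for $r\le k-2$ and positive for $r\ge k-1$. Therefore $(A^{-1})_{jl}>0$ exactly when $l-j$ is congruent to one of $0,1,\dots,k-2$ modulo $n$.
\end{proof}

Combining Theorems~\ref{thm:known}(c), \ref{thm:main} and \ref{thm:sharp} answers the second question of \cite[Remark~4.1]{CD} for all $n$ and $k$.

\begin{corollary}
Let $1\le k<n$.
\begin{itemize}
\item[(a)] All $n\times n$ $\Eo{k}$-matrices are nonsingular if and only if $n\ge2k-1$. In that case they all have negative determinant.
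\item[(b)] All $n\times n$ $\Eo{k}$-matrices are inverse $\Z$-matrices if and only if $k\le2$.
\end{itemize}
\end{corollary}

\begin{remark}
The first question of \cite[Remark~4.1]{CD} asks whether each row and column of an $\Eo{k}$ (resp., $\Es{k}$)-matrix has at least $k$ negative entries. The argument of \cite[Proposition~3.8]{CD} extends to show that it does. The diagonal is nonnegative (resp., positive). If row $i$ had at most $k-1$ negative entries, some set $\alpha$ of $m+1$ indices would contain $i$ and avoid their columns. There is $x>0$ with $A_{\alpha\alpha}x<0$ (resp., $\le0$), yet the $i$th entry of $A_{\alpha\alpha}x$ would be nonnegative (resp., positive). Columns are handled by transposition.
\end{remark}

\begin{remark}
Example~\ref{ex:six} shows that the range in Theorem~\ref{thm:main}(c) cannot in general be extended to $r=n-2k$. We do not know whether a negative principal minor of order $n-2k$ can occur for every $k$ and every $n\ge2k+2$.
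\end{remark}

\begin{thebibliography}{99}

\bibitem{CD} B.P. Chauhan, D. Dubey, On semimonotone matrices of exact order two, arXiv:2603.00639 (2026).

\bibitem{Chu} T.H. Chu, On semimonotone matrices with nonnegative principal minors, Linear Algebra Appl. 367 (2003) 147--154.

\bibitem{CPS} R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, SIAM, Philadelphia, 2009.

\bibitem{FM} M. Fiedler, T.L. Markham, A classification of matrices of class Z, Linear Algebra Appl. 173 (1992) 115--124.

\bibitem{FN} S. Friedland, R. Nabben, On the second real eigenvalue of nonnegative and Z-matrices, Linear Algebra Appl. 255 (1997) 303--313.

\bibitem{J} G.A. Johnson, A generalization of N-matrices, Linear Algebra Appl. 48 (1982) 201--217.

\bibitem{MPS} S.R. Mohan, T. Parthasarathy, R. Sridhar, The linear complementarity problem with exact order matrices, Math. Oper. Res. 19 (1994) 618--644.

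\bibitem{MS} S. Mondal, K.C. Sivakumar, A short survey of Z-matrices and new results on the subclass of $F_0$-matrices, arXiv:2305.05547 (2023).

\bibitem{N} R. Nabben, Z-matrices and inverse Z-matrices, Linear Algebra Appl. 256 (1997) 31--48.

\bibitem{R} S.N.M. Ruijsenaars, Complete integrability of relativistic Calogero--Moser systems and elliptic function identities, Comm. Math. Phys. 110 (1987) 191--213.

\bibitem{Sm} R.L. Smith, Some notes on Z-matrices, Linear Algebra Appl. 106 (1988) 219--231.

\bibitem{Sr} R. Sridhar, The degree of an exact order matrix, Math. Oper. Res. 21 (1996) 427--441.

\bibitem{TW} M.J. Tsatsomeros, M. Wendler, Semimonotone matrices, Linear Algebra Appl. 578 (2019) 207--224.

\bibitem{V} H. V\"aliaho, Almost copositive matrices, Linear Algebra Appl. 116 (1989) 121--134.

\bibitem{W} M. Wendler, The almost semimonotone matrices, Spec. Matrices 7 (2019) 291--303.

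\end{thebibliography}

\end{document}
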